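# Limits of Efficient Co-scheduling for Multi-Task Remote Inference: A 1/log K Barrier at Polylogarithmic Horizons under Almost-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-task remote inference (MTRI), $M$ sources with limited computation send features for $K$ tasks over shared channels, and each task's error depends on its Age of Information (AoI). We study how fast the optimality gap of a deterministic polynomial-time policy can decay as the system grows. Features have unit size, errors are bounded, the gap is normalized per task and per slot, and $H=1/(1-\gamma)$ is the effective horizon. Unless P = NP, a gap bound that is polynomial in $H$ and in the number of task classes per source cannot decay as any power of $M$. Under the Almost-Exponential Time Hypothesis, no policy guarantees a gap of $(\log K)^{-1-\eta}$ on systems with $H\le(\log K)^a$, for any $a>1$ and $\eta>0$. This holds even with nondecreasing errors and uncongested channels. We also construct a policy with gap $O(\log^5(H\log K)/\log K)$ for arbitrary bounded errors, so the best gap on these systems is $(\log K)^{-1+o(1)}$. For $0<a<1$ and at most $(\log K)^2$ tasks per source, the same hypothesis makes the best gap $\exp(-(\log K)^{1-a+o(1)})$. The hard instances use a large initial AoI and a horizon that grows with the system.

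## I. Introduction

A receiver that monitors a road network or a warehouse runs many predictors at once, each fed by features computed at an edge device. Shisher, Piaseczny, Sun and Brinton [1] modeled this as a discounted scheduling problem with one computation budget per source and a common channel budget. Suppose that source $m$ has $k_m$ classes of $r$ identical tasks. They state that their reoptimized maximum gain first (MGF) policy is within $O(1/\sum_m\sqrt{rk_m})$ of optimal, and present this as an improvement on the $O(1/\sqrt{\sum_m rk_m})$ bound of [2].

The two rates differ only through the number of sources. However, the explicit bound in [1, Theorem 1] has a prefactor of order $MH^3$. For sources of equal size it therefore does not decrease with $M$. One might blame the analysis, the index rule or the Lagrangian relaxation, and hope that another policy would benefit from many sources. This leads to our question:

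> ***How quickly can the optimality gap of any efficient MTRI policy vanish as the system grows?***

### A. Outline and Summary of Contributions

All results concern unit-size features and deterministic policies (Secs. II and III).

- We show that, unless P = NP, the exponent of $M$ in the explicit bound of [1] cannot be improved, and the exponent of $1/r$ cannot exceed one (Theorem 1). This applies to all bounds that are polynomial in $H$ and in the number of classes per source.

- Under Almost-ETH, we rule out a gap of $(\log K)^{-1-\eta}$ on systems with $H\le(\log K)^a$ and $a>1$ (Theorem 2). The reduction rests on a nondecreasing error function that makes a task choose between two prescribed update patterns (Lemma 2). It needs a large initial AoI.

- We give an efficient policy with gap $O(\log^5(H\log K)/\log K)$ for all budgets and all bounded error functions (Theorem 3). It matches the lower bound at these horizons, up to a factor $(\log K)^{o(1)}$.

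- We locate a transition at $H\approx\log K$. For $H\le(\log K)^a$ with $0<a<1$ and at most $(\log K)^2$ tasks per source, the best gap under Almost-ETH is $\exp(-(\log K)^{1-a+o(1)})$ (Corollary 1).

### B. Related Works

Square-root gaps are known for reoptimized fluid policies [2], for fully heterogeneous average-reward problems [3], and for recharging bandits [4], [5]. A $1/K$ gap was recently obtained under conditions for homogeneous arms [6]. These rates treat the number of budget constraints as fixed, whereas in MTRI it grows with $M$.

The PSPACE-hardness of general restless bandits [7] does not cover deterministic age dynamics. Hardness is known for a different minimum-age model [8] and for pinwheel scheduling [9], [10]. Those results concern exact solutions. We know of no earlier matching bounds on the gap attainable in polynomial time for MTRI. Our reduction starts from Dinur's PCP theorem [11], under a hypothesis of Manurangsi [12].

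Our policy borrows several ideas. Discarding the few fractional components of a linear program is the Shapley–Folkman argument [13]. Dynamic programming over rounded Fourier coefficients appears in [14]. Alternating between basic solutions and halving is used for necklace splitting in [15]. The result closest to our Lemma 6 is due to Fetik [16], who cancels low Fourier modes of periodic visits to obtain polylogarithmic slack in pinwheel scheduling. Lemma 6 handles arbitrary finite schedules and nonmonotone discounted costs.

## II. System Model

### A. Computation and Communication Model

Source $m\in\{1,\dots,M\}$ has $K_m$ tasks, and $K=\sum_mK_m$. A *schedule* gives each task $j$ a set $X_j\subseteq\{0,1,\dots\}$ of update slots. The *load* $y_m(t)$ is the number of updates of source $m$ in slot $t$. Each update occupies one channel, which is also the case treated in the proofs of [1]. A schedule is *feasible* if
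$$y_m(t)\le C_m\quad\text{and}\quad\sum_my_m(t)\le N\qquad\text{for all }m,t,$$
where $C_m$ and $N$ are positive integers.

### B. Inference Model

The AoI satisfies $\Delta_j(t+1)=1$ if $t\in X_j$, and $\Delta_j(t+1)=\Delta_j(t)+1$ otherwise. As in [1], the initial AoI may be any finite value. Task $j$ has an error function $p_j:\mathbb Z^+\to[0,1]$, which includes its weight. Its cost is
$$c_j(X_j)=(1-\gamma)\sum_{t\ge0}\gamma^tp_j(\Delta_j(t))\in[0,1].$$

## III. Scheduling Problem Formulation

### A. Efficient Policies

Let $J=\frac1K\sum_jc_j(X_j)$, and let $J^*$ be its minimum over feasible schedules. The *gap* of a schedule is $J-J^*$. The objective of [1] equals $HJ$. With $k$ classes per source, the explicit bound stated there becomes $O(H^2/\sqrt{rk})$ in our normalization.

An instance $I$ lists a rational $\gamma$, the budgets, the initial AoIs in unary, and a table of rationals for each task. Each $p_j$ is constant after the last entry of its table. Logarithms are to base two.

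**Definition 1.** A policy is *efficient* if it is deterministic and computes its actions in slots $0,\dots,t$ in time polynomial in $|I|$, $H$ and $t$.

### B. Hardness Assumption

**Assumption 1 (Almost-ETH [12, Hypothesis 3 and Lemma 4]).** There is no $\zeta>0$ for which 3SAT with $n$ clauses can be decided in time $O(2^{n^{1-\zeta}})$.

We do not use the usual Exponential Time Hypothesis. It is reported in [12] to have been refuted, by an algorithm whose running time is consistent with Assumption 1.

## IV. Lower Bounds

**Definition 2.** An *$r$-fold regular system* has $M$ identical sources, each with $k$ classes of $r$ identical tasks. Its budgets are $C_m=7r$ and $N=7rM$. All tasks have the same initial AoI, and each error function is nondecreasing with at most five jumps.

These are multiplied systems in the sense of [1, Definition 2]. Their channel constraint is redundant, so the hardness comes from the computation budgets alone.

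### A. From Formulas to Equations

**Lemma 1.** *There are a constant $\beta>0$ and a polynomial-time map from a 3-CNF formula with $n$ clauses and an integer $r\ge1$ to a system of equations in variables from $\{0,\dots,r\}$, with the following properties.*

1. *The equations form three groups of $q$ equations each, where $n\le q\le n\operatorname{polylog}(n)\log 2r$. Every variable occurs in exactly one equation of each group.*
2. *Each equation reads $\sum_{v\in S}v=rb$, with $|S|\le6$ and an integer $0\le b\le|S|$.*
3. *If the formula is satisfiable, the system has a solution. Otherwise every assignment violates at least $\beta q/\log 2r$ equations.*

*Proof.* See Appendix A. ∎

### B. Tasks with Prescribed Update Times

An update erases a task's history, so it is not obvious that one task can carry a choice to several distant slots. We achieve this by using nonincreasing intervals between updates and a falling price.

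Fix integers $A,T\ge1$, $w\in\{1,2,3\}$ and $e\in\{0,1\}$, and slots $0\le t_1<\dots<t_w<T-e$. Put $d_0=A+t_1$ and $d_i=t_{i+1}-t_i$ for $1\le i<w$. Let $d_w\ge1$ be a further integer, and suppose that $d_0\ge d_1\ge\dots\ge d_w$. Define $s_w=\frac12$ and $s_{l-1}=s_l(\gamma^{d_{l-1}}+\gamma^{d_l})/2$ for $l=w,\dots,1$. Set
$$4p(\delta)=\mathbf 1\{\delta>d_0+e\}+\sum_{l=1}^ws_l\big(\mathbf 1\{\delta>d_{l-1}\}+\mathbf 1\{\delta>d_l\}\big).\tag{1}$$
Then $p$ is nondecreasing, takes values in $[0,1]$, and has at most five jumps. Let
$$\lambda_t=(\gamma^t-\gamma^T)_+,\qquad\theta=\tfrac12(1-\gamma)\gamma^{2T}.$$

**Lemma 2.** *For a task with initial AoI $A$ and error function (1), there is a function $\rho\ge0$ such that every update set $X$ satisfies*
$$\frac4\gamma c(X)+\sum_{t\in X}\lambda_t=\mathrm{const}+\rho(X).$$
*It has the following properties.*

1. *Suppose that $X\cap[0,T)=\{t_1+\sigma,\dots,t_w+\sigma\}$ with $\sigma\in\{0,e\}$, and that every update from $t_w+\sigma$ on is followed by another within $d_w$ slots. Then $\rho(X)=0$.*
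2. *For any $X$, let $\sigma(X)=e$ if the first update is at $t_1+e$, and $\sigma(X)=0$ otherwise. Then $X\cap[0,T)$ and $\{t_i+\sigma(X):i\le w\}$ differ in at most $6\rho(X)/\theta$ elements.*

*Proof.* See Appendix B. ∎

### C. A Hard Source

**Lemma 3.** *Take the system of Lemma 1, a rational $\gamma$, and $T=14q$. In time polynomial in $n$, $r$ and the length of $\gamma$, one can build an $r$-fold regular source with $k\le104q$ classes and the following property. The first $T$ slots of any feasible schedule determine an assignment, computable in polynomial time. If the formula is satisfiable and the schedule has gap at most*
$$\epsilon_0=\frac{\beta(1-\gamma)\gamma^{2T+1}}{5000\,r\log 2r},$$
*then this assignment violates fewer than $\beta q/\log 2r$ equations.*

*Proof.* Let $A=8T$ and $(o_1,o_2,o_3)=(0,8q,12q)$. Equation $i\in\{0,\dots,q-1\}$ of group $h$ owns the slots $o_h+2i$ and $o_h+2i+1$. If it reads $\sum_{v\in S}v=rb$, give these slots the demands $|S|-b$ and $b$, respectively. All other slots have demand zero. Write $D(t)$ for the demand of slot $t$.

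We use two kinds of classes, both given by (1).

- A variable that occurs in equations $i_1,i_2,i_3$ gets a *decision class* with $w=3$, $e=1$, $t_h=o_h+2i_h$ and $d_3=2q$. Here $d_0>10q>d_1>6q>d_2>d_3$.
- Each slot $t<T$ gets $7-D(t)$ *filler classes* with $w=1$, $e=0$, $t_1=t$ and $d_1=A$.

There are at most $6q+7T=104q$ classes. For a feasible schedule with load $y$, summing Lemma 2 over the tasks gives
$$\frac4\gamma\sum_jc_j(X_j)=\mathrm{const}+R,\qquad R=\sum_j\rho_j(X_j)+\sum_{t<T}\lambda_t\,(7r-y(t))\ge0.\tag{2}$$

Suppose the equations have a solution. In the class of a variable with value $v$, let $v$ tasks use $\sigma=1$ and the others use $\sigma=0$. Update each filler in its own slot. Every slot before $T$ then has load exactly $7r$.

Afterwards, update each decision task every $2q$ slots. This repeats the decision load of the third group, which is at most $6r$. From slot $T$ on, serve the at most $7rT$ fillers cyclically, $r$ per slot. Their intervals are at most $A$. Lemma 2 now gives $R=0$. Hence every feasible schedule has gap $\gamma R/(4rk)$.

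Given any feasible schedule, assign to each variable the number of its tasks with $\sigma(X_j)=1$. Let $\hat y$ be the load on $[0,T)$ that would result if every task followed its pattern $\{t_i+\sigma(X_j)\}$ exactly. Since $\lambda_t\ge\theta$ for $t<T$, Lemma 2 and (2) give
$$\sum_{t<T}|\hat y(t)-7r|\le\sum_{t<T}|\hat y(t)-y(t)|+\sum_{t<T}(7r-y(t))\le6R/\theta.$$
A violated equation has $\hat y\ne7r$ in its second slot. So at most $6R/\theta$ equations are violated. If the gap is at most $\epsilon_0$, then $6R/\theta\le24rk\epsilon_0/(\gamma\theta)<\beta q/\log 2r$. ∎

### D. Limits on the Gap

Take $M$ copies of this source. The optimum $J^*$ is unchanged, and a schedule with gap at most $\epsilon_0$ has gap at most $\epsilon_0$ on some copy. A policy with this gap therefore yields the following **test for satisfiability**. Run it for $T$ slots, and accept if the assignment of some copy violates fewer than $\beta q/\log 2r$ equations. By Lemma 1, an unsatisfiable formula is never accepted.

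**Theorem 1.** *Unless P = NP, there are no constants $c,c'>0$ for which an efficient policy has gap*
$$O\!\left(\frac{(Hk)^{c'}}{r\,(rM)^{c}}\right)$$
*on all regular systems. This remains true if $r$ is fixed to any value, and also if $M=1$.*

*Proof.* Take $H=T$. Then $\epsilon_0=\Omega(1/(rq\log 2r))$ and $H,k=O(q)$. Choose $M=n^{c''}$ with $r$ fixed, or $r=n^{c''}$ with $M=1$, where $c''$ is a large constant. For large $n$ the supposed gap is below $\epsilon_0$, and the test runs in polynomial time. ∎

The exponent one for $1/r$ is attained, up to a logarithm, by the classical argument of [13]. Truncate at a slot $T$ and describe each task by a unit flow through its update times. The resulting linear program has $T(M+1)$ budget rows, so a vertex has at most that many fractional tasks. Never updating these tasks gives gap at most $\gamma^T+T(M+1)/K$. For a suitable $T$ this is $O(H\log(2rk)/(rk))$.

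It remains to find the true decay in $M$. Let $\mathcal I(a)$ be the class of instances with $H\le(\log K)^a$ and $K_m\le(\log K)^2$ for all $m$.

**Theorem 2.** *Assume Almost-ETH, and fix $a,\eta>0$ and $r\ge1$. For every efficient policy, there are $r$-fold regular systems in $\mathcal I(a)$, with $K$ arbitrarily large, on which its gap exceeds*
$$\begin{cases}(\log K)^{-1-\eta}&\text{if }a>1,\\ \exp\!\big(-(\log K)^{1-a+\eta}\big)&\text{if }a\le1.\end{cases}$$

*Proof.* Suppose that a policy meets this bound for all large $K$. Choose $\zeta>0$ so that $\omega=1/(1-\zeta)$ is less than $\min\{2,1+\eta\}$, and also less than $a$ when $a>1$. Take $M=2^{\lceil q^{1-\zeta}\rceil}$. Then $q=\Theta((\log K)^\omega)$, so $K_m=O(q)$ is at most $(\log K)^2$ for large $n$.

If $a>1$, take $H=T$. Then $\epsilon_0=\Omega((\log K)^{-\omega})$. If $a\le1$, take $H=\lfloor(\log M)^a\rfloor$. Then
$$\log(1/\epsilon_0)=O(q/H+\log H)=O((\log K)^{\omega-a}).$$
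In both cases, for large $n$, the system lies in $\mathcal I(a)$ and the supposed gap is below $\epsilon_0$. The test decides satisfiability in time $M^{O(1)}\operatorname{poly}(n)=O(2^{n^{1-\zeta/2}})$, contrary to Assumption 1. ∎

*Remark.* We use [1, Theorem 1] only as a benchmark. As printed, it needs a rule for zero gain indices. Take one source with $2r$ tasks, $C_1=r$, $N=2r$ and $p(\delta)=\mathbf 1\{\delta>1\}$. An update saves exactly $\gamma$, the optimal multipliers price it at $\gamma$, and no gain is positive. MGF schedules only tasks with positive gain, so its gap is $\gamma/2$ for every $r$.

## V. Scheduling Policy

To match Theorem 2 we need error $\epsilon$ in time roughly $2^{1/\epsilon}$. Exhaustive search achieves this only for sources with about $1/\epsilon$ tasks. For larger sources, we use the fact that delaying a whole schedule by $\epsilon H$ slots costs at most $\epsilon$ per task. After a suitable random delay, the expected load is determined by about $1/\epsilon$ Fourier coefficients. We search over those coefficients and then replace the random delay by deterministic ones.

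### A. Smoothed Loads and Signatures

Fix $\epsilon\in(0,\frac14]$ and put
$$\ell=\log(H/\epsilon),\qquad T=\lceil H\log(1/\epsilon)\rceil,\qquad B=\lceil6\ell\rceil,\qquad\tau=T2^{-B}.$$
Let $L$ be the largest power of two not exceeding $\max\{1,\epsilon H/B\}$, and let $P=T+B(L-1)$. Then
$$\gamma^T\le\epsilon,\quad B(L-1)\le\epsilon H,\quad P=O(H\ell),\quad P/L=O(\ell^2/\epsilon),\quad P\tau\ell^2=O(\epsilon).\tag{3}$$

For a power of two $u\le L$, let $\kappa_u$ be the law of a sum of $B$ independent uniform variables on $\{0,\dots,u-1\}$. Write $\kappa=\kappa_L$.

Let $\phi_\xi(t)$ approximate $\exp(-2\pi\mathrm i\xi t/P)$ within $2^{-B}$, with real and imaginary parts in $2^{-B}\mathbb Z$. The *$u$-signature* of a real vector $f$ is the list of sums $\sum_tf(t)\phi_\xi(t)$ over integers $0\le\xi<P/u$. It has at most $4P/u$ real coordinates.

**Lemma 4.** *Let $\kappa'$ be the convolution of $\kappa_u$ with a probability vector. If $f$ has zero $u$-signature and $\kappa'*f$ is supported in $[0,P)$, then $\|\kappa'*f\|_\infty\le2^{-B}\|f\|_1$.*

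*Proof.* Use the Fourier transform modulo $P$, with $|\xi|\le P/2$. For $|\xi|<P/u$, the zero signature and conjugate symmetry give $|\hat f(\xi)|\le2^{-B}\|f\|_1$. For the other frequencies, $|\hat\kappa'(\xi)|\le(P/(2u|\xi|))^B\le2^{-B}$. Fourier inversion is an average, so the bound follows. ∎

### B. Rounding and Repair

In intermediate steps a task may have several updates in one slot. They all count toward the load, but act on the AoI as one update. A *run* is a block of consecutive entries in a task's sorted list of updates.

**Lemma 5.** *Delaying one update, or all updates of a task, by one slot changes its cost by at most $1/H$. Delaying any run by $u$ slots changes its cost by at most $3u/H$.*

*Proof.* See Appendix C. ∎

Let $\|f\|_*$ be the least cost of writing $f$ as a real combination of the unit vectors $\mathbf e_t$ and the differences $\mathbf e_{t+1}-\mathbf e_t$. A unit vector costs $1$ and a difference costs $1/H$, per unit of absolute coefficient. This norm is at most $\|f\|_1$. Convolution with a probability vector does not increase it.

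**Lemma 6.** *Let $n$ tasks have update sets in $[0,T)$ and load $y$. In polynomial time one can delay their updates so that the total cost rises by $O(\epsilon n+\ell^4)$, and the new load $y'$ is supported in $[0,P)$ and satisfies*
$$\|y'-\kappa*y\|_*=O(\epsilon n+\ell^3).$$

*Proof.* See Appendix D. ∎

**Lemma 7.** *Suppose a schedule has loads $y_m$ supported in $[0,P)$. Suppose also that real vectors $z_m$ on $[0,P)$ satisfy $0\le z_m\le C_m$ and $\sum_mz_m\le N$. Without knowing the $z_m$, one can compute in polynomial time a feasible schedule whose total cost is larger by at most $\sum_m\|y_m-z_m\|_*$.*

*Proof.* See Appendix E. ∎

### C. The Policy and Its Performance

Put $n_0=\ell^4/\epsilon$ and $n_1=n_0+P/\epsilon$. Call a source *small* if $K_m\le n_0$, *medium* if $n_0<K_m\le n_1$, and *large* otherwise. A *unit* is a small source, a medium source, or one task of a large source.

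> **Algorithm 1: Signature policy**
>
> 1. For each unit and each attainable $L$-signature of its load, find a cheapest schedule in $[0,T)$ with that signature. For a small source, consider only schedules that obey $C_m$. Call the results *candidates*.
> 2. Form the *options* of each unit, each with a *profile*. For a small source, an option is a candidate delayed by some $s\in\{0,\dots,B(L-1)\}$, and its profile is its load. For any other unit, an option is a candidate with load $y$, and its profile is $\kappa*y$. Discard the options of a medium source whose profile exceeds $C_m+\tau K_m$ in some slot.
> 3. Solve the linear program that chooses a distribution over the options of each unit at minimum expected cost. In each slot of $[0,P)$, the expected profiles must sum to at most $N+\tau K$ overall, and to at most $C_m+\tau K_m$ within each large source.
> 4. Take an optimal vertex. A unit that uses one option adopts it. The other units, called *split*, get no updates.
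> 5. Apply Lemma 6 to each medium or large source. Then apply Lemma 7 to the whole system.

**Theorem 3.** *For arbitrary budgets and error functions with values in $[0,1]$, Algorithm 1 runs in time $2^{O(\ell^5/\epsilon)}\operatorname{poly}(|I|)$ and has gap*
$$O\!\left(\epsilon+\frac{H^2\ell^5}{\epsilon K}\right).$$
*Consequently, there is an efficient policy whose gap, for $K\ge4$, is*
$$O\!\left(\frac{\log^5(H\log K)}{\log K}\right).$$

*Proof.* See Appendix F. ∎

### D. Shorter Horizons

For $H$ well below $\log K$, a direct search does better.

**Lemma 8.** *If every source has at most $n$ tasks, then for every integer $T\ge1$ a schedule with gap at most $\gamma^T+Tn/K$ can be found in time $(n+1)^{O(T)}\operatorname{poly}(|I|)$.*

*Proof.* Removing all updates from slot $T$ on costs at most $\gamma^T$ per task. For each source and each attainable load vector in $\{0,\dots,\min(n,C_m)\}^T$, find a cheapest schedule. This is a dynamic program over the tasks, each of which has $2^T$ choices. Solve the linear program that mixes these schedules subject to the $T$ channel constraints. An optimal vertex splits at most $T$ sources, and we give those no updates. ∎

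**Corollary 1.** *Under Almost-ETH, the best gap that an efficient policy can guarantee on $\mathcal I(a)$ is*
$$\exp\!\big(-(\log K)^{1-a+o(1)}\big)\quad\text{for }0<a<1,\qquad(\log K)^{-1+o(1)}\quad\text{for }a>1.$$
*The upper bounds are unconditional and hold for all large $K$. The lower bounds hold for infinitely many $K$. For $a>1$, the restriction on $K_m$ may be dropped.*

*Proof.* Theorem 2 gives the lower bounds, and Theorem 3 gives the upper bound for $a>1$. For $a<1$, apply Lemma 8 with $n=\lfloor(\log K)^2\rfloor$ and $T=\lceil\log K/\log\log K\rceil$. The time is polynomial, and the gap is at most $\exp(-T/H)+K^{-1+o(1)}$. ∎

## VI. Conclusion

Per-source computation budgets limit what efficient MTRI scheduling can guarantee. For unit-size features and $H\le(\log K)^a$ with $a>1$, the best gap under Almost-ETH is $(\log K)^{-1+o(1)}$. Algorithm 1 identifies this limit but is not intended for practical use.

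Our lower bounds let $H$ grow with the system and use a large initial AoI. They do not cover a fixed discount factor or systems that start with every AoI equal to one. It also remains open whether the factor $\log^5(H\log K)$ can be made independent of $H$.

## Appendix A: Proof of Lemma 1

We use Dinur's theorem [11] as stated in [12, Theorem 6]. There are constants $\alpha,d>0$ and a polynomial-time map from a formula with $n$ clauses to a 3-CNF formula with $n'\le n\operatorname{polylog}(n)$ clauses, in which each variable occurs in at most $d$ clauses. The map preserves satisfiability. If the input is unsatisfiable, every assignment violates at least $\alpha n'$ clauses. Taking disjoint copies, we may assume $n'\ge n$.

*Step 1.* Let $h=\lfloor\log r\rfloor$. A *counter* has variables $g_0,\dots,g_h,z$ and equations
$$g_{i+1}=g_i+g_i\quad(i<h),\qquad g_h+g_h=z+r.$$
Over $\{0,\dots,r\}$ these are solvable, and they force $g_0=1$.

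Give each formula variable $x$ its own counter, two literal variables $x^+,x^-$, and the equation $x^++x^-=g_0$. Give each clause its own counter and an equation stating that the sum of its literal variables is $g_0+z'+z''$, with new variables $z',z''$. A satisfying assignment extends to a solution.

*Step 2.* Replace a variable with $o$ occurrences by $u_1,u_1',\dots,u_o,u_o'$. Put the equations $u_i+u_i'=r$ in group 1, and the equations $u_i'+u_{i+1}=r$ for $i<o$ in group 2. In the equations of Step 1, replace the $i$-th occurrence by $u_i$ if it is on the left, and by $r-u_i'$ if it is on the right. These equations form group 3.

All equations now have the required form. Each variable occurs in at most one equation of each group.

*Step 3.* Add a twin $\bar v$ of every variable $v$. For every equation $\sum_Sv=rb$, add $\sum_S\bar v=r(|S|-b)$ to the same group. Add $v+\bar v=r$ to each group in which $v$ does not occur. Solutions extend by $\bar v=r-v$. Pad the groups with empty equations to a common size $q=\Theta(n'\log 2r)$ with $q\ge n'$.

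*Soundness.* Each equation of Step 2 belongs to one clause or one formula variable. Declare $x$ true when the first copy of $x^+$ equals $1$. A clause is satisfied whenever all equations belonging to it and to its variables hold. So each violated equation accounts for at most $d$ violated clauses. If the formula is unsatisfiable, at least $\alpha n'/d=\Omega(q/\log 2r)$ equations are violated. ∎

## Appendix B: Proof of Lemma 2

Write $X=\{x_1<x_2<\dots\}$, padded with $\infty$, and put $x_0=-A$. Define
$$v_i=\gamma^{x_i},\qquad\chi_i(d)=\gamma^dv_i-v_{i+1}.$$
For finite $x_i$, the sign of $\chi_i(d)$ is that of $x_{i+1}-x_i-d$.

The error function $\mathbf 1\{\delta>d\}$ charges the slots $x_i+d<t\le x_{i+1}$. Its cost is therefore $\gamma\sum_{i\ge0}\chi_i(d)_+$, up to a constant for the slots $t<0$. Hence $\frac4\gamma c(X)+\sum_{t\in X}\lambda_t$ equals a constant plus
$$\sum_{i\ge0}\chi_i(d_0+e)_++\sum_{i\ge0}\sum_{l=1}^ws_l\big[\chi_i(d_{l-1})_++\chi_i(d_l)_+\big]+\sum_{i\ge1}(v_i-\gamma^T)_+.$$

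Apply $z_+=z+z_-$ to the terms of the middle sum with $i<l$, and to the terms of the last sum with $i\le w$. Let $V_l=v_1+\dots+v_l$ and $V_0=0$. By the recursion for $s_l$, the linear parts from the middle sum add up to
$$\sum_{l=1}^w\big[2s_{l-1}(v_0+V_{l-1})-2s_lV_l\big]=\mathrm{const}-V_w.$$
The last sum contributes $V_w$ plus a constant, so the linear parts cancel. What remains is
$$\begin{aligned}\rho(X)={}&\sum_{i\ge0}\chi_i(d_0+e)_++\sum_{i<l}s_l\big[\chi_i(d_{l-1})_-+\chi_i(d_l)_-\big]+\sum_{i\ge l}s_l\big[\chi_i(d_{l-1})_++\chi_i(d_l)_+\big]\\&+\sum_{1\le i\le w}(v_i-\gamma^T)_-+\sum_{i>w}(v_i-\gamma^T)_+.\end{aligned}$$

*Property 1.* The first interval lies in $[d_0,d_0+e]$. The $i$-th interval equals $d_i$ for $1\le i<w$, and all later ones are at most $d_w$. Since the $d_i$ are nonincreasing, the first three sums vanish. The last two vanish because $x_w<T\le x_{w+1}$.

*Property 2.* The recursion gives $s_l\ge\gamma^{d_l}s_{l+1}$. Thus $s_l\ge\frac12\gamma^{t_w-t_l}\ge\frac12\gamma^T$ for $l\ge1$. Also, $|\gamma^t-\gamma^x|\ge(1-\gamma)\gamma^T$ whenever $t<T$ and $x\ne t$.

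Suppose the first $w$ updates deviate from the pattern, and let $x_{i+1}$ be the first that does.

- If $i=0$, then $x_1<t_1$ or $x_1>t_1+e$. So $s_1\chi_0(d_0)_-$ or $\chi_0(d_0+e)_+$ is at least $\theta$.
- If $i\ge1$, then $|\chi_i(d_i)|\ge(1-\gamma)\gamma^T$. Both $s_{i+1}\chi_i(d_i)_-$ and $s_i\chi_i(d_i)_+$ occur in $\rho$, and one of them is at least $\theta$.

Such a deviation accounts for at most $2w\le6$ elements of the symmetric difference. Every update $x_i<T$ with $i>w$ adds a further $\theta$ or more to the last sum. ∎

## Appendix C: Proof of Lemma 5

First delay by one slot a run that starts at $\alpha$ and whose last update is strictly before the next update $\omega\le\infty$. Let $p_t$ be the original error in slot $t$.

Errors are unchanged for $t\le\alpha$ and for $t>\omega$. Slot $\alpha+1$ gets some error $p'\in[0,1]$. Each slot with $\alpha+2\le t\le\omega$ gets error $p_{t-1}$. The change in cost is
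$$(1-\gamma)\Big[\gamma^{\alpha+1}p'-\sum_{t=\alpha+1}^{\omega-1}(\gamma^t-\gamma^{t+1})p_t-\gamma^\omega p_\omega\Big],$$
where the last term is absent if $\omega=\infty$. The subtracted weights sum to $\gamma^{\alpha+1}$, so the change is at most $1/H$ in absolute value. Call this a *basic move*. It covers the first assertion, since a single update can be taken to be the last copy in its slot.

Now let $Y$ result from delaying an arbitrary run by $u$ slots, and let $\omega$ be the update after the run. Let $Z$ result from sending each update $x$ of the run to $\min\{x+u,\omega\}$. At most $u$ basic moves produce $Z$.

If $Y\ne Z$, the two agree outside $[\omega,\omega+u]$, and both contain $\omega$. In either one, repeatedly delay the updates in the earliest occupied slot of this window. After $u$ basic moves, only $\omega+u$ is occupied in the window, and the two have equal cost. The total change is at most $3u/H$. ∎

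## Appendix D: Proof of Lemma 6

Let $\nu_u=(\mathbf e_0+\mathbf e_u)/2$. Then $\kappa$ is the convolution of $B$ copies of each of $\nu_{L/2},\nu_{L/4},\dots,\nu_1$. We process these $O(\ell^2)$ factors in this order. For a factor $\nu_u$, each update is delayed by either $0$ or $u$ slots. Afterwards, the convolution $\kappa'$ of the unprocessed factors still has $\kappa_u$ as a factor. The delays of all factors sum to $B(L-1)$, so all supports stay in $[0,P)$.

Consider one factor. Give each update $i$, currently at slot $t_i$, a value $x_i\in[0,1]$. Require that
$$f=\sum_i\big(x_i-\tfrac12\big)(\mathbf e_{t_i+u}-\mathbf e_{t_i})$$
have zero $u$-signature. This imposes at most $4P/u$ linear equations.

We keep $x$ constant on runs. Start with one run per task and $x\equiv\frac12$. Move to a vertex of the resulting polytope, so that at most $4P/u$ runs have fractional values. Freeze the integral runs. Split each fractional run with more than one update into two halves, which inherit its value, and repeat.

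After $\lceil\log T\rceil$ rounds of splitting, the final vertex has at most $4P/u$ fractional runs, all singletons. Round their values to zero. Delay by $u$ every update with value one.

There are at most $n+(4P/u)\lceil\log T\rceil$ runs. Within each task, delay them from last to first, so that each is still a run when it is moved. By Lemma 5 and (3), the total cost rises by at most $3un/H+O(\ell^2)$. Summing over the factors gives $O(\epsilon n+\ell^4)$.

The loads before and after this step satisfy
$$y_{\rm new}-\nu_u*y_{\rm old}=f+g,$$
where $g$ comes from the final rounding. We have $\|g\|_*\le(4P/u)(u/H)=O(\ell)$. Since $\|f\|_1\le nT$, Lemma 4 gives $\|\kappa'*f\|_*\le P\tau n$. Hence
$$\|\kappa'*y_{\rm new}-\kappa'*\nu_u*y_{\rm old}\|_*\le P\tau n+O(\ell).$$
Over all factors, these differences telescope to $y'-\kappa*y$. By (3), their norms sum to $O(\epsilon n+\ell^3)$. ∎

## Appendix E: Proof of Lemma 7

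Build a network with a node $(m,t)$ of supply $y_m(t)$ for each source $m$ and slot $t\in[0,P)$. Give this node:

- uncapacitated arcs of cost $1/H$ to $(m,t\pm1)$, where these exist;
- an uncapacitated *deletion* arc of cost $1$ to the sink;
- an arc of cost zero and capacity $C_m$ to a node for slot $t$.

Join each slot node to the sink by an arc of cost zero and capacity $N$.

Take a cheapest representation of $y_m-z_m$ in the definition of $\|\cdot\|_*$. Clamping positions to $[0,P)$ does not raise its cost. Let $g=g_+-g_-$ be the part made of unit vectors. The differences then describe a transport of $y_m+g_-$ to $z_m+g_+$ along the time axis.

Decompose this transport into paths, and discard those that start in $g_-$. Send the paths that end in $z_m$ to the slot nodes, and send those that end in $g_+$ along deletion arcs. This is a feasible flow of cost at most $\sum_m\|y_m-z_m\|_*$.

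Supplies and capacities are integers, so a minimum-cost flow can be taken integral. It moves or deletes individual updates, and the result obeys every budget. A move by one slot, in either direction, changes the cost by at most $1/H$ by Lemma 5. A deletion changes it by at most $1$. Finally, merge coinciding updates of the same task. ∎

## Appendix F: Proof of Theorem 3

*Running time.* An $L$-signature has $O(\ell^2/\epsilon)$ coordinates. For a unit, each is a multiple of $2^{-B}$ of magnitude $O(n_1T)$. So there are $2^{O(\ell^3/\epsilon)}$ signatures, including partial sums.

For a small source, Step 1 is a dynamic program over slots. Its state consists of the partial signature and the last update time of every task. There are $2^{O(\ell^5/\epsilon)}$ states and actions. For other units, process the tasks one after another, recording only the current task's last update and the partial signature. Costs are rationals of polynomial length, because the error tables are eventually constant. The remaining steps take time polynomial in the number of options, $P$ and $|I|$.

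*Value of the linear program.* Take an optimal schedule and remove its updates from slot $T$ on. Its total cost is at most $K(J^*+\epsilon)$. Replace each unit's part by the candidate with the same signature. This does not raise the cost. For each small source, draw the delay from $\kappa$. By Lemma 5 and (3), this adds at most $\epsilon$ per task.

Consider a unit with $n$ tasks whose load in the truncated optimal schedule is $y^*$. By Lemma 4, its expected profile differs from $\kappa*y^*$ by at most $\tau n$ in every slot. The loads $\kappa*y^*$ obey all budgets, since they are averages of delayed feasible loads. So none of these options is discarded in Step 2, and the linear program has value at most $K(J^*+2\epsilon)$.

*Split units.* Each split unit provides a direction that transfers mass between two of its options. At a vertex, the effects of these directions on the budget rows are linearly independent. Otherwise a nonzero combination could be both added and subtracted.

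There are at most $K/n_1\le\epsilon K/P$ large sources, so there are at most $P+\epsilon K$ budget rows. This bounds the number of split units. Small and medium sources affect only the $P$ channel rows, so at most $P$ of them are split. Step 4 therefore adds at most $Pn_1+P+\epsilon K$ to the total cost. It does not increase any expected profile.

*Feasibility.* Let $\tilde z_m$ be the total profile of source $m$ after Step 4. Then $\tilde z_m\le C_m+\tau K_m$ and $\sum_m\tilde z_m\le N+\tau K$. Reduce these vectors to nonnegative vectors $z_m$ that obey all budgets. The total reduction is at most $2P\tau K=O(\epsilon K)$.

A small source has load exactly $\tilde z_m$. Every other source has $\ell^4<\epsilon K_m$. For it, Lemma 6 costs $O(\epsilon K_m)$ and produces a load within $O(\epsilon K_m)$ of $\tilde z_m$ in $\|\cdot\|_*$. Lemma 7 then gives a feasible schedule at an additional cost of $O(\epsilon K)$. Since $Pn_1=O(H^2\ell^5/\epsilon)$, the first assertion follows.

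*Choice of $\epsilon$.* Take $\epsilon$ to be a power of two within a factor of two of $\log^5(H\log K)/\log K$. If it exceeds $\frac14$, the claimed bound is trivial. Otherwise $\ell=O(\log(H\log K))$, so $2^{O(\ell^5/\epsilon)}=K^{O(1)}$. In this case $\log H\le(\log K)^{1/5}$, so the second term of the gap is $K^{-1+o(1)}=O(\epsilon)$. ∎
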